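# A Sharp Threshold for the Rank Pricing Problem with Ties on Random Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Rank Pricing Problem with Ties (RPPT), a firm prices $n$ products, and each of $K$ customers buys the cheapest of the best-ranked products that he can afford. We study instances with independent, uniformly random lists of length $\ell$, in which consecutive entries are tied with probability $\theta$. We assume that $K$ and $N=(1-\theta)\ell$ are polynomially related to $n$, and that the budgets are distinct and follow a positive continuous density. We show that the problem has a sharp threshold at
$$K^*=n\,\frac{1-\theta}{\theta}\,\ln\frac1{1-\theta}.$$

Below the threshold, the preprocessing of Domínguez, Labbé and Marín solves the instance with high probability. Above it, the optimal revenue falls short of the total budget by an explicit multiple of $K/\ln N$, to leading order, and a simple algorithm attains this shortfall. However, under the random $k$-SAT assumption, no polynomial-time algorithm can certify the shortfall to leading order, so no exact method is efficient on these instances. Without any complexity assumption, branch-and-cut on the known formulations needs $\exp((K^*)^{1-o(1)})$ nodes when it branches on variables, even with all valid inequalities that involve at most $K^*/\ln^{20}n$ customers.

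**Keywords:** Combinatorial Optimization, Pricing Problems, Random Instances, Average-Case Complexity, Branch-and-Cut

## 1 Introduction

A firm that knows the rankings and budgets of its customers would like to charge each of them his whole budget. It must post a single price per product, so a low price meant for one customer may attract a richer one. How much revenue does this cost in a typical market, and how hard is it to prove that a price vector is the best one?

Domínguez, Labbé and Marín [14] introduced RPPT and solved it with three integer formulations, two families of cuts and a preprocessing rule. Their experiments vary the numbers of customers and products, the length of the lists and the number of ties. Instances with as many products as customers were almost settled by the preprocessing. Instances with half as many products were generally the hardest, although their root gaps were small. Ties increased the difficulty.

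In this paper, we prove that a transition of this kind occurs in a random model with the same four parameters. The model has uniformly random lists with polynomially many classes, and Section 3 gives the precise assumptions. The transition takes place at an explicit number $K^*$ of customers, which equals $n$ for strict preferences and decreases with the frequency of ties.

We first determine the optimal value. For uniformly distributed budgets and $K$ above $K^*$, the uncollected part of the total budget is asymptotic to
$$\Big(1-\frac{K^*}{K}\Big)^2\frac{K}{\ln N}.$$
To attain it, the firm charges about $K^*$ of the richest customers their whole budgets. It serves all the others with a vanishing fraction of the products, priced without looking at their lists.

We then show that $K^*$ is also a computational threshold. Below it, the instance is solved by inspection. Above it, we hide a $k$-SAT formula in the lists so that a random formula yields the random instance, while a satisfiable one allows a smaller loss. Since the leading constant of the loss is known, an exact pricing algorithm would tell the two cases apart. This rules out every efficient exact algorithm under the random $k$-SAT assumption.

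For branch-and-cut with sparse cuts and sparse disjunctions, the lower bound is unconditional. Such trees need superpolynomial size to certify even a fixed fraction of the loss. In contrast, an eigenvalue computation certifies a fixed fraction when $K\ge n\ln^3n$.

Section 2 reviews the literature, and Section 3 gives the model and the main results. Sections 4 and 5 contain the upper and lower bounds on the loss. Section 6 presents the reduction, Section 7 treats branch-and-cut, and Section 8 gives the eigenvalue bound. Section 9 concludes.

## 2 Literature review

Pricing with ranked lists and budgets goes back to Rusmevichientong et al. [19]. Worst-case approximation results for its variants were obtained by Aggarwal et al. [1], Briest and Krysta [6] and Chalermsook et al. [8]. Exact methods were developed by Calvete et al. [7], who introduced the preprocessing for strict lists, by Domínguez et al. [14], and by Bertsimas and Mišić [5] for product line design. Cui et al. [10] show that, with min-buying customers, pricing exchangeable products differently can gain a logarithmic factor over a uniform price. We know of no earlier asymptotic analysis of random rank pricing instances. We generate ties as Gent and Prosser [16] do for stable marriage.

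Lower bounds for enumerative methods on random inputs were given by Chvátal [9]. Dey et al. [13] show that branch-and-bound is polynomial on random programs with a fixed number of constraints, and Gläser and Pfetsch [17] prove lower bounds for general disjunctions on random formulas of logarithmic width. Basu et al. [3] study the role of sparsity in branch-and-cut. Section 7 uses expansion to build local distributions, a technique from lower bounds for relaxation hierarchies (see Benabbas et al. [4]).

Feige [15] proposed the hardness of refuting random formulas as a basis for reductions. We use the versions of Daniely and Shalev-Shwartz [12] and Daniely et al. [11]. The idea that an undetectable planted solution prevents certification also appears in Bandeira et al. [2]. Section 8 is in the spirit of the spectral refutations of Goerdt and Krivelevich [18].

## 3 Notation and main results

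Let $I$ be a set of $n$ products, and let customers $1,\dots,K$ have budgets $1\ge b_1>\dots>b_K>0$. The list of a customer is a sequence of disjoint *classes* of tied products. Given prices $p\in[0,\infty]^I$, customer $k$ finds his first class containing a product of price at most $b_k$ and pays the lowest price in that class. If there is no such class, he pays nothing. A product of price $\infty$ is *not offered*.

The *loss* of a customer is his budget minus his payment. Let $D(p)$ be the total loss and $D^*=\min_pD(p)$, so that the optimal revenue is $\sum_kb_k-D^*$. Raising a price to the next budget never reduces the revenue. Hence some optimal vector uses only budgets and $\infty$.

**The random model.** Each customer independently draws a uniform permutation of $I$ and ties each pair of consecutive entries independently with probability $\theta\in[0,1)$. His list consists of the first $\ell$ entries. The parameters $K,\ell,\theta$ may depend on $n$. Put
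$$\rho=1-\theta,\qquad N=\rho\ell,\qquad L=\ln n.$$
A list has about $N$ classes. We fix $\gamma\in(0,1)$ and a continuous positive density $f$ on $[0,1]$ with distribution function $F$. Throughout the paper we assume:

* **(A1)** $N\ge n^\gamma$ and $n^\gamma\le K\le n^{1/\gamma}$.
* **(A2)** $\big|\,|\{k:b_k\le t\}|/K-F(t)\big|\le L^{-3}$ for all $t\in[0,1]$.

The budgets may be deterministic. They may also be sampled from $f$ independently of the lists, since (A2) then fails with *negligible* probability, meaning $n^{-\omega(1)}$. In statements about algorithms, the parameters and $f$ are computable, and the budgets computable or samplable, in polynomial time. We write "whp" for "with probability $1-o(1)$", and $n$ is always large.

Define $K^*=n\rho\ln(1/\rho)/\theta$, with $K^*=n$ if $\theta=0$. Define $\beta$, $J$ and $D_0$ by
$$F(\beta)=\max\Big\{0,1-\frac{K^*}K\Big\},\qquad J(t)=\int_0^t\sqrt{f},\qquad D_0=J(\beta)^2\frac K{\ln N}.$$

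**Theorem 3.1.** *Under (A1) and (A2), whp $D^*=D_0+o(K/L)$. Algorithm 1 runs in polynomial time and whp has loss $D_0+o(K/L)$.*

The preprocessing of [14, Section 7] visits the customers by decreasing budget. It assigns to $k$ the index $u'(k)$ of his first class that is not contained in the union of the classes assigned earlier. The customers with no such class form the set $C_3$, and they are assigned their last class. Purchases in classes after $u'(k)$ are then excluded.

A *certifier* is a possibly randomized polynomial-time algorithm whose output is always a lower bound on $D^*$. We denote clause width by $s$. A random $s$-SAT formula has independent uniform clauses, each an ordered tuple of literals on $s$ distinct variables. An algorithm *refutes* such formulas if it answers "satisfiable" with probability at least $3/4$ on every satisfiable formula, and "random" with probability at least $3/4$ on a $1-o(1)$ fraction of all formulas.

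**Assumption 3.2** (random $k$-SAT assumption [12]). *For every $C$ there is $s$ such that no randomized polynomial-time algorithm refutes random $s$-SAT with $\nu$ variables and $\nu^C$ clauses.*

**Theorem 3.3.** *Assume (A1) and (A2), and fix $\varepsilon>0$.*

*(a) If $K\le(1-1/L)K^*$, then whp $C_3=\emptyset$, $D^*=0$, and Algorithm 1 returns prices of zero loss.*

*(b) If $K\ge(1+\varepsilon)K^*$ and Assumption 3.2 holds, there is $c>0$ such that no certifier outputs at least $(1-c)D^*$ with probability bounded away from zero. In particular, no algorithm that always solves RPPT optimally stops in polynomial time with probability bounded away from zero.*

*If $\theta$ is fixed and $K=O(n)$, then (b) only needs the assumption that, for some $\mu>0$, random 3-SAT with $\nu^{1+\mu}$ clauses cannot be refuted in randomized polynomial time.*

For the unconditional result, we recall the common structure of the models (3IM), (RM) and (BM) of [14]. There is a binary variable for each product and each of its *candidate prices*, which are the budgets of the customers who list it. Each customer has a group of variables recording his purchase or payment. The objective is the total payment, and each constraint involves at most one customer.

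A *solution* gives each product a candidate price or leaves it unoffered, and selects a set of *served* customers. The variables of a served customer $k$ record his true purchase, which must lie in a class of index at most $u'(k)$. The variables of the other customers are zero. Every solution is feasible for each of the three models.

A *branch-and-cut tree* has the linear relaxation of one of these models, with or without preprocessing, at its root. Children are obtained by adding linear constraints, so that every solution feasible at a node is feasible at one of its children. A step with one child is a *cut*. A step with several children is a *branching*, and its *size* is the number of products and customers whose variables occur in the added constraints.

**Theorem 3.4.** *Assume (A1), (A2) and $K\ge(1+\varepsilon)K^*$ for a fixed $\varepsilon>0$. Put $H=K^*/L^{20}$. Whp the following holds for every $1\le t\le H$. Consider a tree whose branchings have size at most $t$ and whose cuts each involve at most $H$ customers, with any number of price variables. If it has fewer than $2^{\lfloor H/t\rfloor}$ leaves, then some leaf has relaxation value at least $\sum_kb_k-O(K/L^2)$.*

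By Theorem 3.1, such a tree certifies only an $O(1/L)$ fraction of $D^*$. The projection cuts and Benders cuts of [14] involve one customer each, and branching on a variable has size one.

**Example 3.5.** *For $\theta=0$, $0.1$ and $0.5$, the ratio $K^*/n$ is $1$, about $0.948$ and about $0.693$. With uniform budgets and $K\ge(1+\varepsilon)K^*$, the relative root gap of each of the three models is whp asymptotic to $2(1-K^*/K)^2/\ln N$.*

## 4 A pricing algorithm

Put
$$a=\frac\theta{\rho n},\qquad \Psi(m)=\int_0^m\frac{dx}{1+ax},\qquad m_0=\frac{\rho n}{L^6}.$$
Since $1\le\ln(1/\rho)/\theta\le1+\ln(1/\rho)$, we have
$$\Psi(n)=K^*,\qquad \rho n\le K^*\le2\rho nL,\qquad am_0\le L^{-6},\qquad m_0\ge n^\gamma L^{-6}.\tag{1}$$

### 4.1 Serving the richest customers

For $R\subseteq I$, let $S_k(R)$ be the intersection of $R$ with the first class of $k$ that meets $R$. It is empty if the list misses $R$.

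**Lemma 4.1.** *Fix $R\subseteq I$ with $|R|=m$, and let $X=|S_k(R)|$.*

*(a) For each $j<m$, the $j$-th and $(j+1)$-th products of $R$ in the permutation of $k$ are tied with probability at most $am$.*

*(b) If $m\ge m_0$, then*
$$(1-n^{-\gamma/2})(1+am)\le\mathbb EX\le1+am,\qquad \mathbb E\binom X2\le(1+am)^2,$$
*and $1\le X\le L^3(1+am)$ except with negligible probability.*

The *serial pass* starts with $R_0=I$. For $k=1,2,\dots$, it gives price $b_k$ to the products of $S_k(R_{k-1})$ and removes them to obtain $R_k$. If $S_k(R_{k-1})\ne\emptyset$, then customer $k$ pays $b_k$ whatever prices are later given to $R_k$. Indeed, the products of his earlier classes, and the other products of this class, already have prices above $b_k$. The customers with $S_k(R_{k-1})=\emptyset$ are exactly those of $C_3$.

Let $\tau$ be the first $k$ with $|R_k|\le m_0$, or $K$ if there is none. Put $\tau_0=\min\{K,\lfloor(1-1/L)K^*\rfloor\}$.

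**Lemma 4.2.** *With probability $1-n^{-\Omega(1)}$, we have $\tau\ge\tau_0$, $|R_\tau|\ge m_0/2$, and $S_k(R_{k-1})\neq\emptyset$ for all $k\le\tau$.*

Both lemmas are proved in Appendix A. The case $\tau_0=K$ of Lemma 4.2 gives Theorem 3.3(a).

### 4.2 Serving the remaining customers

The *ideal loss* of a customer is his budget minus the price of the first affordable product in his full permutation. If no product is affordable, it is his budget. Ties and truncation can only lower a payment, so the true loss is at least the ideal loss.

Let $m_p(t)=|\{i:p_i\le t\}|$. For fixed $p$, the expected ideal loss at budget $b$ is
$$\lambda_p(b)=\frac1{m_p(b)}\int_0^bm_p(t)\,dt,\tag{2}$$
with $\lambda_p(b)=b$ if $m_p(b)=0$. The mean affordable price $b-\lambda_p(b)$ is nondecreasing, so $\lambda_p$ has total variation at most 2. Integration by parts and (A2) give, uniformly in $p$ and $t$,
$$\sum_{k:\,b_k\le t}\lambda_p(b_k)=K\int_0^tf\lambda_p+O(K/L^3).\tag{3}$$

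Suppose $\tau_0<K$ and let $\bar\beta=b_{\tau_0+1}$. By (A2), $\bar\beta=\beta+o(1)$. Define
$$r=\lfloor m_0/4\rfloor,\qquad m_1=\lceil L^2n/\ell\rceil,\qquad \Lambda=\ln(r/m_1)=\ln N-O(\ln L),\qquad \Phi=J/J(\bar\beta),$$
and the prices
$$\pi_i=\Phi^{-1}\big(\max\{0,\ln(i/m_1)\}/\Lambda\big),\qquad i=1,\dots,r.$$
For $0\le t\le\bar\beta$, exactly $m(t)=\lfloor m_1e^{\Lambda\Phi(t)}\rfloor$ of these prices are at most $t$.

**Algorithm 1.**

*Step 1.* Run the serial pass on customers $1,\dots,\tau_0$.

*Step 2.* If $\tau_0<K$ and at least $r$ products remain, give the prices $\pi_1,\dots,\pi_r$ to the first $r$ of them.

*Step 3.* Leave all other products unoffered.

**Proposition 4.3.** *Whp the loss of Algorithm 1 is at most $D_0+o(K/L)$.*

*Proof.* By Lemma 4.2, whp the first $\tau_0$ customers have zero loss and at least $2r$ products remain. Condition on their lists, and assume $\tau_0<K$. Since $f$ is positive and uniformly continuous and $\Lambda\to\infty$, equation (2) gives, uniformly for $b\le\bar\beta$,
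$$\lambda_p(b)\le(1+o(1))\int_0^be^{-\Lambda(\Phi(b)-\Phi(t))}dt\le(1+o(1))\frac{J(\bar\beta)}{\Lambda\sqrt{f(b)}}.$$
By (3),
$$\sum_{k>\tau_0}\lambda_p(b_k)\le D_0+o(K/L).\tag{4}$$

The true loss of a customer $k>\tau_0$ differs from his ideal loss only in two cases. His list may miss all affordable products, which has probability at most $e^{-m_1\ell/n}\le e^{-L^2}$. Or his first two affordable products may be tied, which has probability at most $L^{-6}$ by Lemma 4.1(a). The losses are independent and lie in $[0,1]$, so Hoeffding's inequality completes the proof. $\square$

## 5 A matching lower bound on the loss

The firm sees the lists before it sets the prices, so (2) does not apply directly to an optimal vector. We first show that a good price vector has few products priced appreciably below $\beta$. There are then too few ways of choosing them to exploit the lists.

Throughout this section, $w=L^{-1/10}$ and $\delta=w^2$. The next lemma is proved in Appendix A.

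**Lemma 5.1.** *Fix $R$ with $|R|=m\ge m_0$ and a set of $g$ customers. Let $R'$ be obtained from $R$ by deleting $S_k(R)$ for each of these customers. With probability at least $1-e^{-\delta^2g/2}$,*
$$\Psi(|R'|)\le\Psi(m)\big(e^{-(1-3\delta)g/\Psi(m)}+\delta\big).$$

**Proposition 5.2.** *Let $K\ge(1+\varepsilon)K^*$ and fix $C,\xi>0$. Whp every $p$ with $D(p)\le CK/L$ satisfies $m_p(\beta-\xi)\le m_0$.*

*Proof.* For $0\le j\le1/w$, define $t_j$ by $F(t_j)=1-jw$. For $j\ge1$, let $W_j$ be the set of customers with budget in $(t_j+\delta,t_{j-1}]$.

Fix a set $U$ of at most $CK/(\delta L)$ customers. Then $|W_j\setminus U|\ge(1-O(w))wK$. Define
$$R^0=I,\qquad R^j=R^{j-1}\setminus\bigcup_{k\in W_j\setminus U}S_k(R^{j-1}),\qquad \psi_j=\Psi(|R^j|)/K.$$
The lists of $W_j$ are independent of $R^{j-1}$. As long as $|R^{j-1}|\ge m_0$, Lemma 5.1 gives
$$\psi_j\le\psi_{j-1}\big(e^{-w'/\psi_{j-1}}+\delta\big),\qquad w'=(1-O(w))w\le w,\tag{5}$$
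except with probability $\exp(-KL^{-1/2}/3)$. There are only $\exp(O(KL^{-4/5}\ln L))$ sets $U$. Hence whp (5) holds for all $U$ and all such $j$.

We count the rounds until $|R^j|<m_0$. We have $\psi_0=K^*/K\le1$, and (5) implies $\psi_j\le\psi_{j-1}-w'+w^2/(2\psi_{j-1})+w^2$.

* While $\psi_{j-1}\ge\sqrt w$, each round lowers $\psi$ by at least $w(1-\sqrt w)$.
* While $w\le\psi_{j-1}<\sqrt w$, each round lowers $\psi$ by at least $w/3$. There are $O(w^{-1/2})$ such rounds.
* Once $\psi_{j-1}<w$, each round at least halves $\psi$, by (5). As $\Psi(m_0)\ge m_0/2$, (1) allows only $O(\ln L)$ such rounds.

Thus $|R^j|<m_0$ for some $j$ with $jw\le K^*/K+o(1)$. For this $j$ we have $t_j\ge\beta-\xi$.

Now let $D(p)\le CK/L$, and take for $U$ the customers whose loss under $p$ exceeds $\delta$. We claim that $\{i:p_i\le t_j\}\subseteq R^j$ for all $j$, which proves the proposition. The claim is trivial for $j=0$. Assume it for $j-1$ and let $k\in W_j\setminus U$.

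Customer $k$ pays more than $t_j$ and at most $t_{j-1}$, so he buys a product of $R^{j-1}$. His first class meeting $R^{j-1}$ is therefore the class of his purchase or an earlier one. In both cases, all its products cost more than $t_j$. So no product of price at most $t_j$ is deleted in round $j$. $\square$

*Proof of Theorem 3.1.* The upper bound is Proposition 4.3. The lower bound is trivial when $\beta\to0$. Passing to subsequences, we may thus assume $K\ge(1+\varepsilon)K^*$. Fix a small $\xi>0$ and put $t=\beta-\xi>\xi$.

Let $p$ be an optimal vector that uses only budgets and $\infty$. By Propositions 4.3 and 5.2, whp $D(p)=O(K/L)$ and $m_p(t)\le m_0$. The losses of the customers with $b_k\le t$ depend only on the products priced at most $t$ and on their prices. There are at most $(nK+1)^{m_0}=\exp(O(K/L^5))$ choices for these.

For each fixed choice, the total loss of these customers is within $K/L^2$ of its mean, except with probability $2\exp(-2K/L^4)$. So whp this holds for all choices, including the one made by $p$.

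If $m_p(\xi/2)<n/(2\ell)$, each customer with budget in $(\xi/4,\xi/2]$ buys nothing with probability at least $1/2$. The mean loss would then be $\Omega(K)$, which is impossible. Hence $\Gamma(b)=\int_0^bm_p$ satisfies $\Gamma(\xi)\ge\xi n/(4\ell)$, while $\Gamma(t)\le m_0\le\rho n$. By (2),
$$\int_\xi^t\frac{db}{\lambda_p(b)}=\ln\frac{\Gamma(t)}{\Gamma(\xi)}\le\ln\frac{4N}\xi .$$
Using (3) and the Cauchy–Schwarz inequality,
$$D^*\ge K\int_\xi^tf\lambda_p-O(K/L^2)\ge K\,\frac{(J(\beta-\xi)-J(\xi))^2}{\ln(4N/\xi)}-O(K/L^2).$$
Since $\xi$ is arbitrary, the theorem follows. $\square$

## 6 Hardness for every exact algorithm

We give each price $\pi_i$ two possible products and let a truth assignment decide which of them is offered. A clause determines the first $s$ products that a customer meets among those priced just below his budget. The effect of the clause will be measured by the following function on $\{0,1\}^s$:
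$$Q(x)=(2/3)^{\min\{j:\,x_j=1\}}\quad(x\ne0),\qquad Q(0)=\tfrac12(2/3)^s.$$

**Lemma 6.1.** *There is $c_s>0$ with the following property. If a random vector $x\in\{0,1\}^s$ is never zero, then $\mathbb E\,Q(x\oplus u)\ge\frac12+c_s$ for some $u\in\{0,1\}^s$.*

*Proof.* The uniform average of $Q$ is $\sum_{j=1}^s3^{-j}+3^{-s}/2=1/2$. Moreover,
$$Q(x)=\tfrac23-\sum_{j=1}^s\alpha_j\,\mathbf 1[x_1=\dots=x_j=0],$$
where $\alpha_j=\frac13(2/3)^j$ for $j<s$ and $\alpha_s=\frac12(2/3)^s$. The Fourier coefficient of $Q$ at a nonempty set $S$ is therefore $-\sum_{j\ge\max S}\alpha_j2^{-j}\ne0$.

It follows that $u\mapsto\mathbb E\,Q(x\oplus u)$ is constant only when $x$ is uniform. This function has average $1/2$, so its maximum exceeds $1/2$. The distributions that give no mass to zero form a compact set, which yields $c_s$. $\square$

To *flip* a clause by $u$ is to negate its $j$-th literal whenever $u_j=1$.

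**Proposition 6.2.** *Let $K\ge(1+\varepsilon)K^*$, fix $s$ and $\kappa\in(0,1/2)$, and let $L\le\nu\le\rho n/N^\kappa$. There are $c'>0$ and a randomized polynomial-time map from sequences of $K$ clauses of width $s$ on $\nu$ variables to instances of RPPT such that:*

*(a) Independent uniform clauses produce the random instance of Section 3.*

*(b) For every satisfiable formula with at least $K$ clauses there is $u\in\{0,1\}^s$ for which the following holds. If $K$ of its clauses are sampled without replacement and flipped by $u$, the resulting instance has $D^*\le(1-c')D_0$ with probability $1-n^{-\Omega(1)}$.*

*Proof.* **The map.** Generate the first $\tau_0$ lists at random and run the serial pass on them. If fewer than $2r$ products remain, generate the other lists at random and stop. Otherwise, name $2r$ of the remaining products $(i,e)$, with $1\le i\le r$ and $e\in\{0,1\}$. Product $(i,e)$ *carries* the literal stating that variable $i\bmod\nu$ has value $e$.

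Call $k>\tau_0$ *special* if $\Phi(b_k)\ge1-\kappa/2$. There are $\Omega(K)$ special customers, because $\bar\beta$ is bounded away from zero. All other customers $k>\tau_0$ receive random lists.

For a special $k$, put $m=m(b_k)$ and $h=\nu\lfloor m/(2\nu)\rfloor$. Since $m\ge rN^{-\kappa/2}-1$, we have $m\ge L^2\nu$ and $m\ge2m_1$. In particular $h=(1/2-o(1))m$. The *block* of $k$ consists of the $2h$ products $(i,e)$ with $m-h<i\le m$. Each literal is carried by exactly $h/\nu$ of them.

Draw a random permutation and random ties for $k$. With probability at least $1-s^2/\nu$, the first $s$ block products carry literals of distinct variables. In that case, keep the positions occupied by the block and redraw its internal order. The new order is uniform among those whose first $s$ products carry, in order, the literals of the $k$-th clause.

All clauses correspond to the same number of orders. So a uniform clause leaves the permutation uniform, which proves (a).

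**The planted prices.** For (b), condition on first $\tau_0$ lists for which these customers have zero loss and $2r$ products remain. By Lemma 4.2 this has probability $1-n^{-\Omega(1)}$. Let $\sigma$ satisfy the formula. Offer $(i,\sigma_{i\bmod\nu})$ at price $\pi_i$, and leave the other remaining products unoffered. The offered prices are those of Algorithm 1, so (4) holds.

Fix a special customer $k$, and let $x_k\in\{0,1\}^s$ list the truth values under $\sigma$ of the literals of his flipped clause. He can afford $h$ block products and the $m-h$ offered products with $i\le m-h$, which we call *low*. Let $P_k$ be the mean price of the low products, and $P_k+\Delta_k$ that of the offered block products.

At least half of the block indices are at least $1.4(m-h)$. At their prices, $\Phi$ exceeds $\Phi(\pi_{m-h})$ by at least $(\ln1.4)/\Lambda$. As $\Phi'$ is bounded, $\Delta_k=\Omega(1/L)$.

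Suppose that the block order was redrawn. The block is interleaved uniformly with the low products, independently of its internal order. For $j\le s$, the first $j$ block products therefore precede all low products with probability $(2/3)^j+o(1)$. If the first $s$ do so and none of them is offered, the first affordable product lies in the block with probability $h/m=1/2-o(1)$. Thus, for every value of $x_k$, the first affordable product lies in the block with probability $Q(x_k)+o(1)$.

If that product is low, it is uniform among the low products. If it lies in the block, it is uniform among either all offered block products or the carriers of one true literal. Those carriers have one index in each of the $h/\nu$ runs of $\nu$ consecutive block indices. Since $\pi_i$ is nondecreasing with values in $[0,1]$, their mean price is within $\nu/h=O(L^{-2})$ of $P_k+\Delta_k$.

If the order was not redrawn, which has probability $o(1)$, the first affordable product still has expected price at least $P_k$. For a uniform permutation, its expected price would be $P_k+\Delta_kh/m\le P_k+\Delta_k/2$. Given his clause, the expected ideal loss of $k$ is therefore at most
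$$\lambda_p(b_k)-\Delta_k\big(Q(x_k)-\tfrac12-o(1)\big)+O(L^{-2}).\tag{6}$$

The same bound holds for his expected true loss. The positions of the $m-h\ge m_1$ low products are uniform, so his list misses them with probability at most $e^{-L^2}$. Next, consider the $2m$ products $(i,e)$ with $i\le m$. Their relative order is independent of their set of positions and of the ties. By Lemma 4.1(a), the first offered one is tied with the next of these products with probability at most $2am\le L^{-6}$.

**Summation.** Apply Lemma 6.1 to the truth pattern of a uniformly chosen clause of the formula, and take the resulting $u$. The sum $\sum\Delta_kQ(x_k)$ over the special customers has mean at least $(\frac12+c_s)\sum\Delta_k$. Its variance is at most $K$, because sampling without replacement gives nonpositive covariances. Also, $\sum\Delta_k=\Omega(K/L)$.

By (4), (6) and Chebyshev's inequality, the expected total loss given the clauses is at most $D_0-\Omega(K/L)$ with probability $1-n^{-\Omega(1)}$. Given the clauses, the losses are independent. Hoeffding's inequality and $D_0=\Theta(K/L)$ now give (b). $\square$

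*Proof of Theorem 3.3(b).* Take $s$ from Assumption 3.2 with $C=3/\gamma^2$. Take $c'$ from Proposition 6.2 with $\kappa=1/3$, and let $c=c'/2$. Suppose that a certifier outputs at least $(1-c)D^*$ with probability at least $\alpha>0$ for all large $n$. Call a run *successful* if its output exceeds $(1-\frac34c')D_0$. By Theorem 3.1, a run on a random instance is successful with probability at least $\alpha/2$.

Given a formula on $\nu$ variables, set $n=\lceil\nu^{2/\gamma}\rceil$. Then $L\le\nu\le N^{1/2}\le\rho n/N^\kappa$ and $2^s\lceil L\rceil K\le\nu^C$. Shuffle the clauses and form disjoint batches of $K$ clauses, with $\lceil L\rceil$ batches for each $u\in\{0,1\}^s$. Flip each batch by its $u$, map it to an instance and run the certifier. Answer "random" if every $u$ has a successful run, and "satisfiable" otherwise.

For a random formula, the instances are independent random instances. The answer is then "random" with probability at least $1-2^s(1-\alpha/2)^{L}=1-o(1)$. For a satisfiable formula, whp all the instances for the $u$ of Proposition 6.2(b) have $D^*\le(1-c')D_0$. None of their runs can be successful. This contradicts Assumption 3.2.

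Finally, let $\theta$ be fixed and $K=O(n)$. We may assume $\mu<1$. Use $s=3$, $n=\lceil\nu^{1+\mu/2}\rceil$ and $\kappa=\mu/4$. Then $\nu\le n^{1-\mu/3}\le\rho n/N^\kappa$ and $8\lceil L\rceil K\le\nu^{1+\mu}$, and the same argument applies. $\square$

## 7 An unconditional lower bound for branch-and-cut

In this section $K\ge(1+\varepsilon)K^*$. Whp $\tau<K$, since otherwise Lemma 4.2 would give $D^*=0$. Hence $R=R_\tau$ whp satisfies $m_0/2\le|R|\le m_0$. The products outside $R$ keep their prices from the serial pass. Put
$$\eta=L^{-2},\qquad M=\lceil L^2\rceil,\qquad d_0=\lceil L\rceil,\qquad d=\lceil11d_0M/\eta\rceil.$$
By (1), $H\le m_0/(d^2L^2)$.

For $k>\tau$, let $A_k$ be the set of the first $d$ products of $R$ in his permutation, and let $j_k=\lfloor Mb_k\rfloor$. Call $k$ *active* if $k\in C_3$, $j_k\ge1$, his list contains $A_k$, and the $d$-th product of $R$ in his permutation is not tied with the $(d+1)$-th. The next lemma is proved in Appendix A.

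**Lemma 7.1.** *Whp the following hold.*

*(a) All but $O(K/L^2)$ of the customers $k>\tau$ are active.*

*(b) For every $i\in I$ and $1\le j\le M$, product $i$ has a candidate price $p_{ij}\in((j-1)/M,j/M]$.*

*(c) Each product belongs to at most $4Kd/m_0$ sets $A_k$.*

*(d) For any $j\le H$ customers $k>\tau$, the union of their sets $A_k$ has at least $(d-d_0)j$ elements.*

A *configuration* $\omega$ gives each $i\in R$ a level in $\{0,\dots,M\}$ and each active customer a bit. It defines a solution $z(\omega)$ as follows.

* A product $i\in R$ at level $j\ge1$ has price $p_{ij}$. At level 0 it is not offered.
* Customers $1,\dots,\tau$ are served.
* An active customer $k$ is served if his bit is 1, exactly one product of $A_k$ is offered, and that product has level $j_k$.
* No other customer is served.

A served active customer does buy that product. He cannot afford any product outside $R$, and his classes up to the last one meeting $A_k$ contain no other product of $R$. He pays at least $b_k-2/M$. The preprocessing is respected because he belongs to $C_3$.

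A *state* fixes the levels on a set $T\subseteq R$ and the bits of some active customers with $A_k\subseteq T$. Its *completions* are the configurations that agree with it. An active customer is *free* if $A_k\cap T=\emptyset$. We associate with the state the following fractional point $\bar z$.

* For $i\in R\setminus T$, the variable of each price $p_{ij}$ equals $\eta/M$, and the other variables of $i$ are zero.
* The variables of a free customer $k$ take their expected values when he buys each $i\in A_k$ at price $p_{ij_k}$ with probability $(1-3\eta)/d$, and is unserved otherwise.
* The variables of the other active customers whose bit is not fixed are zero.
* Every remaining variable has the same value in all completions, and takes that value.

**Lemma 7.2.** *For every state and every set $Y$ of at most $H$ customers, there is a random completion $\omega$ such that $\mathbb E\,z(\omega)$ agrees with $\bar z$ on all price variables and on the variables of $Y$.*

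*Proof.* Let $Y'$ be the set of free customers in $Y$. By Lemma 7.1(d) and Hall's theorem, there are disjoint sets $B_k\subseteq A_k$ of size $d-d_0$, for $k\in Y'$. Complete them with singletons to a partition of $R\setminus T$. We choose the levels on $R\setminus T$ by one of three rules.

1. With probability $1-2\eta$: independently for each $k\in Y'$, offer one uniform product of $B_k$ at level $j_k$. Offer nothing else.
2. With probability $\eta$: open each part independently with probability $1/2$. Offer each product of an open part independently with probability $1/d_0$, at a uniform level.
3. With probability $\eta$: give product $i$ level $j\ge1$ with probability $(\eta/M-e_{ij})/\eta$, and level 0 otherwise. Here $e_{ij}$ is the probability that rule 1 or 2 is used and gives $i$ level $j$.

We have $e_{ij}\le1/(d-d_0)+\eta/(2d_0M)\le\eta/M$. So rule 3 is well defined, and the price variables have the required means.

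For $k\in Y'$ and $i\in A_k$, let $E_{ki}$ be the event that $i$ is the only offered product of $A_k$ and has level $j_k$. If $i\in B_k$, rule 1 gives
$$\Pr(E_{ki})\ge\frac{1-2\eta}{d-d_0}\Big(1-\frac{d_0}{d-d_0}\Big)\ge\frac{1-3\eta}d.$$
If $i\notin B_k$, consider rule 2 with $B_k$ closed and the part of $i$ open. It gives
$$\Pr(E_{ki})\ge\frac{\eta}{4d_0M}\Big(1-\frac1{d_0}\Big)^{d_0-1}\ge\frac1d.$$
For fixed $k$, these events are disjoint. On $E_{ki}$, set the bit of $k$ to 1 with conditional probability $(1-3\eta)/(d\Pr(E_{ki}))$. In all other cases, set the unfixed bits to 0. The variables of $Y$ then have the required means. $\square$

*Proof of Theorem 3.4.* Say that a state *fits* a node if $z(\omega)$ is feasible there for every completion $\omega$. The empty state fits the root. We descend the tree while keeping a fitting state.

If the state fits some child, move to that child. This always happens at a cut. Otherwise, choose a completion $\omega_1$ and a child at which $z(\omega_1)$ is feasible. Some completion $\omega_2$ gives a solution that is infeasible at this child, and hence feasible at a second child. Move to whichever of the two children has fewer leaves below it, and let $\omega$ be the corresponding completion.

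Extend the state according to $\omega$. Fix the levels of the products of $R$ that occur in the branching. For each active customer $k$ that occurs in it, fix his bit and the levels on $A_k$. All variables of the branching are now determined, so the new state fits the child. At most $td$ products were added to $T$, and the number of leaves below the current node has at least halved.

We therefore reach a leaf after fewer than $H/t$ extensions, with $|T|\le Hd\le m_0/(dL^2)$. Each constraint at this leaf involves at most $H$ customers and holds for all completions. By Lemma 7.2, it holds at $\bar z$.

By Lemma 7.1(c), at most $4K/L^2$ active customers are not free. Each free customer contributes at least $b_k-3\eta-2/M$ to the objective, and each $k\le\tau$ contributes $b_k$. With Lemma 7.1(a), the value of $\bar z$ is at least $\sum_kb_k-O(K/L^2)$. $\square$

## 8 An eigenvalue bound

A computation that involves many customers at once can do better than the trees of Theorem 3.4.

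**Proposition 8.1.** *Assume (A1), (A2) and $K\ge nL^3$. There is a certifier that whp outputs $\Omega(D^*)$.*

*Proof.* Let $M=4\lceil\log_2n\rceil+5$ and $\zeta=1/200$. For $1\le j<M$, let $W_j$ be the set of customers with budget in $(j/M,(j+1)/M]$. Then $|W_j|=\Omega(K/L)=\Omega(nL^2)$.

Break all ties at random, which gives uniform ordered lists. For $d\le\ell$, let $u_k$ be the indicator vector of the first $d$ entries of customer $k$, minus $(d/n)\mathbf 1$. Writing $\operatorname{av}$ for the average over $W_j$, the certifier tests for all $j$ and $d$ that
$$\|\operatorname{av}u_k\|\le\zeta\sqrt{d/n},\qquad\lambda_{\max}(\operatorname{av}u_ku_k^{\mathsf T})\le(1+\zeta)d/n.\tag{7}$$
It outputs $\frac{M-1}{64M}\min_j|W_j|$ if all tests pass, and 0 otherwise.

We have $\mathbb Eu_k=0$, $\|u_k\|^2\le d$ and $\lambda_{\max}(\mathbb Eu_ku_k^{\mathsf T})\le d/n$. The first norm in (7) has mean at most $\sqrt{d/|W_j|}$. By the bounded differences inequality, the first test fails with probability $e^{-\Omega(|W_j|/n)}$.

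For the second test we use the matrix Chernoff bound [21]. A sum of independent positive semidefinite $n\times n$ matrices of norm at most $d$, whose mean has norm at most $\mu$, has norm above $(1+\zeta)\mu$ with probability at most $ne^{-\zeta^2\mu/(3d)}$. With $\mu=|W_j|d/n$ this is negligible. So whp the output is $\Omega(K/L)=\Omega(D^*)$.

It remains to show that (7) makes the output valid. Fix $p$ and $j$. Let $A=\{i:p_i\le(j-1)/M\}$ and $B=\{i:p_i\le(j+1)/M\}$, and suppose $|B|\le2|A|$. We claim that at least $1/32$ of the customers in $W_j$ have loss at least $1/M$.

Let $X_A$ and $X_B$ count the products of $A$ and $B$ among the first $d$ entries of a list, and put $y=d|B|/n$. A customer of $W_j$ with $X_A=X_B=1$ has loss at least $1/M$. For $y\le1$, (7) gives
$$|\operatorname{av}X_B-y|\le\zeta,\qquad\operatorname{av}X_A\ge y/2-\zeta,\qquad\operatorname{av}(X_B-y)^2\le(1+\zeta)y.$$

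* If $|B|<n/(8\ell)$, take $d=\ell$. More than half of $W_j$ has $X_B=0$ and buys nothing.
* If $|B|>n/4$, take $d=1$. A fraction at least $1/8-\zeta$ has $X_A=X_B=1$.
* Otherwise take $d=\lceil n/(8|B|)\rceil\le\ell$, so that $1/8\le y\le1/4$. The indicator of $X_A=X_B=1$ is at least $X_A+X_B-X_B^2$, whose average is at least $y/2-y^2-3\zeta\ge1/32$.

This proves the claim. The inequality $|B|>2|A|$ holds for at most $\log_2n+1$ indices $j$ of each parity. So the claim applies to at least $(M-1)/2$ indices, and the output is at most $D(p)$. $\square$

## 9 Conclusions

On uniformly random instances satisfying (A1) and (A2), the number $K^*$ marks the point at which the preprocessing stops solving the problem and the firm can no longer collect every budget. It is also the point at which sparse branch-and-cut stops being polynomial and, under the random $k$-SAT assumption, so does every exact method. Asymptotically optimal prices are easy to compute on both sides.

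The gap formula of Example 3.5 increases with $K/n$ and with $\theta$. This agrees with the tendencies reported in [14]. The comparison is only qualitative, because those instances are small and are not drawn from exactly our model.

Several questions remain open. Theorem 3.3(b) concerns algorithms that guarantee their answer, and it does not exclude a heuristic that usually finds an optimum without proving it. Theorem 3.4 does not cover dense cuts or dense disjunctions. Finally, we have not determined the complexity when $K/K^*\to1$ outside the range of Theorem 3.3(a), nor treated lists with a bounded number of classes.

## A Complementary proofs

### Proof of Lemma 4.1

Let $z_1<\dots<z_m$ be the positions of $R$ in the full permutation. The spacings $z_1,z_2-z_1,\dots,z_m-z_{m-1}$ are exchangeable. Let $G$ be an independent random variable with $\Pr(G\ge g)=\theta^g$ for $g\ge0$. Let $Y$ count the products of $R$ in the first $\min\{G,n\}$ positions. Then $\Pr(Y\ge j)=\mathbb E\,\theta^{z_j}$, and
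$$\mathbb EY=am(1-\theta^n),\qquad\mathbb E\binom Yj\le\Big(\frac mn\Big)^j\,\mathbb E\binom Gj=(am)^j.$$

(a) The probability in question is $\mathbb E\,\theta^{z_{j+1}-z_j}=\mathbb E\,\theta^{z_1}=\Pr(Y\ge1)\le am$.

(b) Let $X'\ge X$ be the value that $X$ would have with $\ell=n$. We have $X=X'\ge1$ unless the first $\lfloor\ell/2\rfloor$ positions miss $R$, or positions $\lfloor\ell/2\rfloor,\dots,\ell$ are all tied. These events have total probability at most $e^{-m\lfloor\ell/2\rfloor/n}+e^{-N/2}$. This is negligible because $m\ell/n\ge N/L^6$.

For $1\le j<m$, exchangeability gives
$$\Pr(X'>j)=\mathbb E\,\theta^{z_{j+1}-z_1}=\Pr(Y\ge j).$$
So $X'-1$ is distributed as $\min\{Y,m-1\}$, which lies between $(1-1/m)Y$ and $Y$. This gives the bounds on $\mathbb EX$, and also $\mathbb E\binom{X'}2\le(am)^2+am$.

For the tail, take $j=\lceil L^2\rceil$ and $t=\lceil3j(1+am)\rceil\le L^3(1+am)$. Then $\Pr(X'>t)\le\Pr(Y\ge t)\le(am)^j/\binom tj\le3^{-j}$, which is negligible. $\square$

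### Proof of Lemma 4.2

Put $Z_k=|S_k(R_{k-1})|/(1+a|R_{k-1}|)$ for $k\le\tau$, and $Z_k=0$ afterwards. The list of $k$ is independent of $R_{k-1}$. By Lemma 4.1(b), except with negligible probability, $0<Z_k\le L^3$ for all $k\le\tau$.

On this event, each step removes at most a fraction $L^3(1/m_0+a)$ of the remaining products. By (1), $|R_{k-1}|/|R_k|\le1+n^{-\gamma/2}$. Hence $|R_\tau|\ge m_0/2$, and
$$\Psi(|R_{k-1}|)-\Psi(|R_k|)\le\frac{|S_k(R_{k-1})|}{1+a|R_k|}\le(1+n^{-\gamma/2})Z_k.$$

Given the earlier lists, $Z_k$ has mean at most 1 and second moment at most 3. By Chebyshev's inequality for martingales, $\sum_{k\le\tau_0}Z_k\le(1-\frac3{4L})K^*$ except with probability $O(L^2/K^*)$. If $\tau<\tau_0$, then $|R_\tau|\le m_0$, and summing gives
$$K^*-m_0\le(1+n^{-\gamma/2})\Big(1-\frac3{4L}\Big)K^*.$$
This contradicts $m_0\le K^*/L^6$. $\square$

### Proof of Lemma 5.1

We bound a binomial moment, as in [20]. Put $q=1/m+a$ and $u=\lfloor\delta/q\rfloor$. As $q\le2/m_0$, we have $\delta/2\le uq\le\delta$.

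Given its size $X$, the set $S_k(R)$ is a uniform subset of $R$. By Bonferroni's inequality and Lemma 4.1(b), it meets a fixed $u$-subset of $R$ with probability at least
$$\frac um\,\mathbb EX-\Big(\frac um\Big)^2\,\mathbb E\binom X2\ge(1-2\delta)uq.$$
Therefore $\mathbb E\binom{|R'|}u\le\binom mue^{-(1-2\delta)uqg}$.

If $|R'|\ge u+me^{-(1-3\delta)qg}$, then $\binom{|R'|}u\ge\binom mue^{-(1-3\delta)uqg}$. By Markov's inequality, this has probability at most $e^{-\delta uqg}\le e^{-\delta^2g/2}$. Otherwise, since $\Psi'\le1$,
$$\Psi(|R'|)\le u+\Psi\big(me^{-(1-3\delta)qg}\big).$$

With $y=ax$, we have
$$\frac{x\Psi'(x)}{\Psi(x)}=\frac y{(1+y)\ln(1+y)},$$
read as 1 if $a=0$. This function is nonincreasing, is at most 1, and equals $1/(q\Psi(m))$ at $x=m$. It follows that $u\le\delta/q\le\delta\Psi(m)$, and that $\Psi(me^{-z})\le\Psi(m)e^{-z/(q\Psi(m))}$ for all $z\ge0$. Taking $z=(1-3\delta)qg$ proves the lemma. $\square$

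### Proof of Lemma 7.1

For (b), each interval contains $\Omega(K/M)$ budgets by (A2), and each customer lists $i$ with probability $\ell/n$. Since $K\ell/n\ge N$, the probability that none of these customers lists $i$ is $e^{-\Omega(N/M)}$, which is negligible.

For the other parts, condition on $\tau$ and the first $\tau$ lists. The later lists are still independent and random, so the sets $A_k$ are independent uniform $d$-subsets of $R$.

(a) Each $k>\tau$ outside $C_3$ removes a product of $R$ when the serial pass is continued. There are thus at most $m_0\le K/L^6$ of them. There are $O(K/M)$ customers with $j_k=0$.

The number of products of $R$ in a list is hypergeometric with mean at least $N/(2L^6)$, so it is below $d$ with negligible probability. The tie condition fails with probability at most $L^{-6}$ by Lemma 4.1(a). Markov's inequality now gives (a).

(c) The number of sets containing a given product is binomial with mean at most $2Kd/m_0$, and $Kd/m_0\ge L^6$. Chernoff's bound and a union bound give (c).

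(d) Fix $j\le H$ customers and reveal the $dj$ elements of their sets one at a time. Each element repeats an earlier one with conditional probability at most $dj/(|R|-d)\le3/d$. So at least $d_0j$ repetitions occur with probability at most
$$\binom{dj}{d_0j}\Big(\frac3d\Big)^{d_0j}\le\Big(\frac{3e}{d_0}\Big)^{d_0j}.$$
There are at most $K^j$ choices of the customers, and $K(3e/d_0)^{d_0}=o(1)$ by (A1). Summing over $j\ge1$ gives (d). $\square$
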